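\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\thelemma}{S\arabic{lemma}}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calV}{\mathcal{V}}
\allowdisplaybreaks

\title{\bf Regularized Fingerprinting with a Freely Chosen Shrinkage
Parameter: The Sharp Cost of Tuning in Detection and Attribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Detection and attribution of climate change rest on confidence intervals
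for the scaling factors of an errors-in-variables regression. Regularized
fingerprinting weights the data by $(S+\lambda I)^{-1}$, where $S$ is the
sample covariance of control runs, and a valid interval is now available
for each fixed $\lambda$. We ask how far a conclusion can be moved by
choosing $\lambda$ after the results have been seen. The joint law of the
intervals depends on the unknown covariance, the fingerprints and the
number of control runs, but its worst case can be determined. The key is
a geometric inequality: for every $A\succeq0$ and $x\ne0$, the direction
of $(A+\lambda I)^{-1}x$ travels a distance of at most
$\log(4\lambda_1/\lambda_0)/\sqrt{12}$ as $\lambda$ runs from $\lambda_0$
to $\lambda_1$, and $1/\sqrt{12}$ is best possible. We obtain explicit
critical values that are asymptotically valid under every selection rule,
and the exact worst-case coverage as the search range widens. Exactly
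known fingerprints of other forcings add nothing to the worst case,
whereas each simulated one adds a full degree of freedom, however large
its ensemble. For the recommended search range it suffices to replace
$1.96$ by $2.47$ with one forcing and by $2.95$ with two. Under monotone
nonlinear shrinkage the squared critical value must be exponentially
larger.
\end{abstract}

\section{Introduction}\label{sec:intro}

Statements about the human contribution to observed warming draw much of
their statistical support from detection and attribution analyses
\citep{eyring2021}. Such an analysis regresses an observed climate field
on the simulated responses, or fingerprints, of several external
forcings. The regression coefficients are called scaling factors. A
forcing is detected when the confidence interval for its scaling factor
lies above zero, and attribution further requires the interval to contain
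one. The conclusion is therefore decided by the endpoints of an interval.

Optimal fingerprinting began as generalized least squares
\citep{hegerl1996,allen1999}. It was recast as total least squares (TLS)
by \citet{allen2003}, because fingerprints averaged over a finite
ensemble are noisy. Both versions need the covariance matrix $\Sigma$ of
internal variability, and the control runs available to estimate it are
often fewer than its dimension. Early studies kept a few leading
eigenvectors of the sample covariance matrix $S$. \citet{ribes2009} used
instead the linear shrinkage estimator of \citet{ledoit2004}, which is a
multiple of $S+\lambda I$.

The resulting intervals were found to be too short \citep{li2021}, and
the weight to be inefficient \citep{li2023}. \citet{lili2025} addressed
both defects. They gave a consistent variance estimator for each fixed
$\lambda$ when the dimension is proportional to the number of control
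runs, and proposed to minimize it over three decades of $\lambda$. The
approach has since been extended to polynomial shrinkage
\citep{lili2026a} and to factor models \citep{lili2026b}.

This progress leaves the analyst with a continuum of valid and cheaply
computed intervals for the same scaling factor. They need not agree. Even
for white noise, the estimates at the two ends of the recommended range
can have correlation below one half (Section~\ref{sec:numeric}). In the
temperature analysis of \citet{lili2025}, detection of the natural
forcing over central North America depends on which of three methods is
used. Since sensitivity to the weight is commonly inspected before
results are reported, a natural question arises:
\emph{How much coverage can be lost when the shrinkage parameter is
chosen after seeing the results, and is there a correction that works for
every covariance matrix and every set of fingerprints?}

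Protecting a data-driven choice by covering all candidates at once is a
familiar idea \citep{berk2013}, and two earlier works are especially
close to ours. \citet{armstrong2018} correct kernel estimators for
bandwidth snooping. In their problem the limiting $t$-statistic is
stationary in the log bandwidth and free of nuisance parameters, so one
distribution can be tabulated. \citet{li2020} show that the
ridge-regularized Hotelling statistic converges to a Gaussian process in
$\lambda$, and simulate from its estimated covariance. Our process is in
general neither stationary nor pivotal, and the task is to find its worst
case over an infinite-dimensional family. By arguments going back to
\citet{hotelling1939} and \citet{davies1987}, this leads to the length of
a curve on a sphere. We know of no earlier sharp bound on that length.
Related results concern the unnormalized path of gradient flow
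\citep{gupta2021} and the cost of tuning Tikhonov estimators in terms of
risk \citep{bellec2020}.

The contributions of this paper are threefold. First, we prove a speed
limit for the ridge path, with the sharp constant $1/\sqrt{12}$. Second,
we deduce critical values that depend only on the width of the search
range and on a number $d$ of degrees of freedom. We also construct least
favorable models, which determine the smallest universally valid squared
critical value up to $o(1)$ as the range widens. Measurement error plays
an unexpected role here: for the interval of one scaling factor, $d$ is
one plus the number of \emph{other} fingerprints that are noisy. Third,
we show that the low cost depends on the shrinkage being linear. Among
weights with condition number at most $\Psi$, it needs a squared critical
value of order $\log\log\Psi$, while monotone nonlinear shrinkage needs
at least order $\log\Psi$.

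Section~\ref{sec:methodology} sets up the problem and states the results.
Section~\ref{sec:numeric} evaluates them for practical search ranges, and
Section~\ref{sec:disc} discusses their scope. All proofs are in the
Supplementary Materials.

\section{Methodology}\label{sec:methodology}

The observations $Y\in\mR^N$ and the ensemble means
$\tilde X=(\tilde X_1,\dots,\tilde X_p)$ follow the model
\[
Y=X\beta+\epsilon,\qquad \tilde X_i=X_i+\eta_i,\qquad
\epsilon\sim\calN(0,\Sigma),\quad \eta_i\sim\calN(0,\Sigma/n_i).
\]
Here $X=(X_1,\dots,X_p)$ holds the true fingerprints, $\beta\in\mR^p$ the
scaling factors, and $n_i$ is the $i$th ensemble size. We allow
$n_i=\infty$, in which case the fingerprint is called \emph{exact};
otherwise it is \emph{noisy}. The control runs
$Z_1,\dots,Z_m\sim\calN(0,\Sigma)$ give $S=m^{-1}\sum_jZ_jZ_j^\top$. All
the Gaussian vectors are independent. Write
\[
D=\operatorname{diag}(1/n_1,\dots,1/n_p),\qquad
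R_\lambda=(S+\lambda I)^{-1},\qquad
C(b)=D-\frac{Dbb^\top D}{1+b^\top Db},
\]
and put $\sigma^2=1+\beta^\top D\beta$ and $C=C(\beta)$. Note that
$C\succeq D/\sigma^2$, and that $C=(D^{-1}+\beta\beta^\top)^{-1}$ when
every fingerprint is noisy.

\subsection{Regularized Fingerprinting over a Search Range}

The TLS estimator with weight $R_\lambda$ is
\begin{equation}\label{eq:tls}
\hat\beta(\lambda)=\arg\min_b
\frac{(Y-\tilde Xb)^\top R_\lambda(Y-\tilde Xb)}{N(1+b^\top Db)} .
\end{equation}
Define
\[
\Theta(\lambda)=\frac{N^{-1}\tr(SR_\lambda)}{1-m^{-1}\tr(SR_\lambda)},
\qquad
\hat\Delta(\lambda)=N^{-1}\tilde X^\top R_\lambda\tilde X-\Theta(\lambda)D .
\]
With primes for derivatives in $\lambda$, the variance estimator of
\citet{lili2025} can be written as
\[
\hat\Xi=(1+\hat\beta^\top D\hat\beta)\{1+(N/m)\Theta\}^2\,
\hat\Delta^{-1}\big\{(\lambda\hat\Delta)'+(\lambda\Theta)'C(\hat\beta)\big\}
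\hat\Delta^{-1}.
\]
The interval for the first scaling factor with critical value $z$ is
$\hat\beta_1(\lambda)\pm z\{\hat\Xi_{11}(\lambda)/N\}^{1/2}$.

Let $\bar\tau=N^{-1}\tr S$, and let $\lambda$ range over
$\Lambda_N=[a\bar\tau,ae^U\bar\tau]$ for fixed $a,U>0$. The range
recommended by \citet{lili2025} has $a=0.01$ and $e^U=1000$. Our object of
study is
\begin{equation}\label{eq:TN}
\calT_N=\sup_{\lambda\in\Lambda_N}
\frac{\sqrt N\,|\hat\beta_1(\lambda)-\beta_1|}{\hat\Xi_{11}^{1/2}(\lambda)} .
\end{equation}
Some interval in the range misses $\beta_1$ exactly when $\calT_N>z$.
Thus $\mP(\calT_N>z)$ is the largest noncoverage probability of any rule
for choosing $\lambda$. When $\beta_1=0$, it is the chance that a search
can make an absent signal significant.

\subsection{The Path of Estimators}

\begin{assumption}\label{as:1}
The quantities $p$, $\beta$ and $D$ are fixed, $N/m\to c\in(0,\infty)$,
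and the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:2}
For every continuous $f$, $N^{-1}\tr f(\Sigma)\to\int f\,dH$ and
$N^{-1}X^\top f(\Sigma)X\to\int f\,dG$. Here $H$ is a probability measure
and $G$ is a positive semidefinite $p\times p$ matrix measure with
nonsingular total mass.
\end{assumption}

A sequence $(\Sigma,X)$ satisfying these assumptions is called a
\emph{model}. For $\lambda>0$, let $\kappa_\lambda$ be the unique positive
solution of
\begin{equation}\label{eq:kappa}
\lambda=\kappa-c\int\frac{\kappa t}{t+\kappa}\,dH(t),
\end{equation}
and put $\vartheta_\lambda=\kappa_\lambda/\lambda$. Define
\begin{gather}
\Delta(\lambda)=\vartheta_\lambda\int\frac{dG(t)}{t+\kappa_\lambda},\qquad
\Omega(\lambda)=\vartheta_\lambda\int\frac{t\,dH(t)}{t+\kappa_\lambda},\qquad
J(\lambda,\mu)=\int\frac{t^2\,dH(t)}{(t+\kappa_\lambda)(t+\kappa_\mu)},
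\nonumber\\
M(\lambda,\mu)=\frac1{1-cJ(\lambda,\mu)}
\int\frac{t\,dG(t)+C\,t^2\,dH(t)}{(t+\kappa_\lambda)(t+\kappa_\mu)} .
\label{eq:M}
\end{gather}
Equation~\eqref{eq:kappa} gives $\vartheta_\lambda=1+c\Omega(\lambda)$ and
$cJ<1$. The matrices $\Delta(\lambda)$ and $M(\lambda,\lambda)$ are
positive definite.

\begin{proposition}\label{prop:process}
Under Assumptions~\ref{as:1}--\ref{as:2}, the following hold.
\begin{itemize}
\item[(a)] There is a compactly supported positive semidefinite matrix
measure $\nu$ on $[0,\infty)$ such that
\begin{equation}\label{eq:nu}
\Delta(\lambda)+\Omega(\lambda)C=\int\frac{\nu(ds)}{s+\lambda},\qquad
M(\lambda,\mu)=\int\frac{s\,\nu(ds)}{(s+\lambda)(s+\mu)} .
\end{equation}
\item[(b)] Let $\xi$ be a centered Gaussian process with
$\mE\,\xi(\lambda)\xi(\mu)^\top=M(\lambda,\mu)$. In the uniform norm on
any compact subinterval of $(0,\infty)$,
\begin{align*}
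\sqrt N\{\hat\beta(\lambda)-\beta\}&\xrightarrow{\mathcal D}
\sigma\vartheta_\lambda\Delta^{-1}(\lambda)\xi(\lambda),\\
\hat\Xi(\lambda)&\xrightarrow{P}\Xi(\lambda)=\sigma^2\vartheta_\lambda^2
\Delta^{-1}(\lambda)M(\lambda,\lambda)\Delta^{-1}(\lambda).
\end{align*}
\item[(c)] With $\tau=\int t\,dH$, $\Lambda=[a\tau,ae^U\tau]$ and
$w_\lambda=\Delta^{-1}(\lambda)e_1$, we have
$\mP(\calT_N>z)\to\mP(\calT>z)$ for every $z>0$, where
\[
\calT=\max_{\lambda\in\Lambda}
\frac{|w_\lambda^\top\xi(\lambda)|}
{\{w_\lambda^\top M(\lambda,\lambda)w_\lambda\}^{1/2}} .
\]
\end{itemize}
\end{proposition}

For a single $\lambda$, part (b) is due to \citet{li2023} and
\citet{lili2025}. Two-point covariances of this type appear in
\citet{li2020} and \citet{lili2026a}. The uniform version shows that a
choice of $\lambda$ that converges in probability to a constant needs no
correction. This covers the minimizer of $\tr\hat\Xi$ whenever $\tr\Xi$
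has a unique minimizer on $\Lambda$.

\subsection{A Speed Limit for Linear Shrinkage}

By \eqref{eq:nu}, $\xi$ is white noise observed along a ridge path, even
though $S$ and $\Sigma$ do not commute. We now bound the length of every
such path.

Let $A$ be a self-adjoint operator on a real Hilbert space $\calH$, with
spectrum in $[s_-,s_+]$, where $0\le s_-<s_+<\infty$. Let $\calV$ be a
subspace of dimension $d$, and let $P_\lambda$ be the orthogonal
projection onto $(A+\lambda I)^{-1}\calV$. For $0<\lambda_0<\lambda_1$,
define
\[
L=\int_{\lambda_0}^{\lambda_1}
\Big[\frac{\tr\{(P_\lambda')^2\}}{2d}\Big]^{1/2}d\lambda,
\qquad \psi(\lambda)=\frac{s_++\lambda}{s_-+\lambda}.
\]
If $\calV$ is spanned by one vector $x$, then $L$ is the arc length traced
on the unit sphere by the direction of $(A+\lambda I)^{-1}x$. The number
$\psi(\lambda)$ bounds the condition number of $A+\lambda I$.

\begin{theorem}\label{thm:length}
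For all $A$, $\calV$ and $d$,
\[
L\le\frac1{\sqrt{12}}\log\frac{4\psi(\lambda_0)}{\psi(\lambda_1)}
\le\frac1{\sqrt{12}}\log\frac{4\lambda_1}{\lambda_0}.
\]
If $A$ is multiplication by $s$ on $L^2([s_-,s_+],ds;\mR^d)$ and $\calV$
consists of the constant functions, then
$L=\log\{\psi(\lambda_0)/\psi(\lambda_1)\}/\sqrt{12}$. Hence $1/\sqrt{12}$
cannot be lowered in either bound.
\end{theorem}

The bound does not come from a pointwise speed of $1/\sqrt{12}$. With two
widely separated eigenvalues, the speed per unit of $\log\lambda$ comes
arbitrarily close to $1/2$. The proof uses a Riccati equation to show that
such speeds cannot be sustained.

\subsection{Universal Critical Values and Confidence Intervals}

Fix $c$, $p$, $\beta$, $D$ and $a$. The worst-case noncoverage and the
smallest universally valid critical value are
\[
\alpha^*(z,U)=\sup_{\text{models}}\ \lim_{N\to\infty}\mP(\calT_N>z),
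\qquad
z^*_\alpha(U)=\inf\{z>0:\alpha^*(z,U)\le\alpha\}.
\]
Let
\[
d=1+\#\{i\ge2:\ n_i<\infty\}.
\]
Write $f_d(z)=2^{1-d/2}z^{d-1}e^{-z^2/2}/\Gamma(d/2)$ for the density of
the $\chi_d$ distribution and $\bar F_d$ for its upper tail. Let $\zeta^*$
have $d$ independent components, each a centered stationary Gaussian
process with covariance
\[
\varrho(u)=\frac{u/2}{\sinh(u/2)} .
\]

\begin{theorem}\label{thm:main}
For every choice of $c$, $p$, $\beta$, $D$ and $a$, the following hold.
\begin{itemize}
\item[(a)] For all $z,U>0$,
\begin{equation}\label{eq:main}
\mP\Big(\max_{0\le u\le U}\|\zeta^*(u)\|>z\Big)
\le\alpha^*(z,U)\le
\bar F_d(z)+\frac{U+\log4}{\sqrt{24\pi}}\,f_d(z).
\end{equation}
\item[(b)] If $U,z\to\infty$ with $Uf_d(z)/\sqrt{24\pi}\to x\in(0,\infty)$,
then $\alpha^*(z,U)\to1-e^{-x}$. Consequently, for $\alpha\in(0,1)$ and
$U\to\infty$,
\begin{equation}\label{eq:z}
z^*_\alpha(U)^2=2\log U+(d-1)\log\log U-\log\{12\pi\Gamma(d/2)^2\}
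-2\log\log\frac1{1-\alpha}+o(1).
\end{equation}
\item[(c)] Parts (a) and (b) hold with $d=p$ for the joint region, that
is, when the ratio in \eqref{eq:TN} is replaced by
$\{N(\hat\beta-\beta)^\top\hat\Xi^{-1}(\hat\beta-\beta)\}^{1/2}$.
\end{itemize}
\end{theorem}

When all fingerprints are exact, $d=1$ however many forcings are fitted.
When all are noisy, $d=p$, and the interval for one scaling factor obeys
the same bounds as the whole ellipsoid. The projection bound of
\citet{scheffe1953}, usually wasteful for a single coefficient, is then
sharp to the accuracy of \eqref{eq:z}. The reason is that changing
$\lambda$ changes how the other fingerprints are partialled out. If they
are weak and noisy, this can turn the $t$-statistic towards any
combination of $d$ independent noise processes. In the least favorable
models, the eigenvalues of $\Sigma$ that matter have density proportional
to $t^{-2}$, which corresponds to a $k$th eigenvalue proportional to
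$1/k$.

Let $z_d$ be any value at which the right side of \eqref{eq:main} is at
most $\alpha$. For an arbitrary data-dependent $\hat\lambda\in\Lambda_N$,
the following sets have asymptotic coverage at least $1-\alpha$.
\begin{itemize}
\item \emph{Interval for $\beta_1$:}\quad
$\hat\beta_1(\hat\lambda)\pm z_d\{\hat\Xi_{11}(\hat\lambda)/N\}^{1/2}$.
\item \emph{Region for $\beta$:}\quad
$\{b:N(\hat\beta(\hat\lambda)-b)^\top\hat\Xi^{-1}(\hat\lambda)
(\hat\beta(\hat\lambda)-b)\le z_p^2\}$.
\end{itemize}

The next result shows that the cost is smaller when $S$ is well
conditioned, and that it is not removed by confining the search to nearly
efficient values of $\lambda$.

\begin{proposition}\label{prop:complements}
(a) Suppose that, in a given model, the eigenvalues of $S$ lie in
$[s_-,s_+]$ with probability tending to one. Then $\mP(\calT>z)$ obeys the
upper bound in \eqref{eq:main} with $U$ replaced by
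$\log\{\psi(a\tau)/\psi(ae^U\tau)\}$.

(b) Let $p=1$, $n_1<\infty$ and $\delta>0$. The lower bound in
\eqref{eq:main} remains true when the supremum is restricted to models
with $\max_\Lambda\Xi\le(1+\delta)\min_\Lambda\Xi$.
\end{proposition}

\subsection{Comparison with Nonlinear Shrinkage}

By Proposition~\ref{prop:complements}(a), any range of linear shrinkage
weights with $\psi(\lambda)\le\Psi$ is protected by a critical value
$\{(2+o(1))\log\log\Psi\}^{1/2}$ as $\Psi\to\infty$. \citet{lili2026a}
use weights $W=f(S)^{-1}$, where $f$ is a bounded nondecreasing polynomial
of user-specified degree. For $p=1$, let $\hat\beta_f$ be the estimator
\eqref{eq:tls} with $W$ in place of $R_\lambda$, and standardize it by its
first-order standard deviation:
\[
t_f=\frac{(\hat\beta_f-\beta)\,X^\top WX}
{\sigma\{X^\top W\Sigma WX+C\tr(W\Sigma W\Sigma)\}^{1/2}} .
\]

\begin{proposition}\label{prop:nonlinear}
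Let $p=1$, and fix $c$, $\beta$, $D$ and $\varepsilon>0$. For every
sufficiently large $\Psi$ there are a model and a finite set $\mathcal F$
of polynomials with the following properties. On an interval that contains
the spectrum of $S$ with probability tending to one, each
$f\in\mathcal F$ is nondecreasing and $1\le f\le\Psi$. Moreover,
\[
\liminf_{N\to\infty}\mP\Big(\max_{f\in\mathcal F}t_f>0.3\sqrt{\log\Psi}\Big)
\ge1-\varepsilon .
\]
\end{proposition}

The degrees in $\mathcal F$ may grow with $\Psi$. The proposition concerns
freedom to choose the shape of the shrinkage function, and it does not
conflict with the theory for a fixed polynomial.

\section{Numerical Illustrations}\label{sec:numeric}

The numbers in this section are evaluations of the limiting formulas; we
report no simulations. Table~\ref{tab:z} gives critical values from
\eqref{eq:main}. They can be applied to a published estimate and standard
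error without access to the control runs. In an analysis of anthropogenic
and natural forcings over the recommended range, a detection survives any
choice of $\lambda$ if it survives lengthening the interval by the factor
$2.95/1.96\approx1.5$.

\begin{table}[htbp]
\centering
\caption{Critical values, rounded up, that give asymptotic coverage of at
least 95\% under every rule for choosing $\lambda$. The uncorrected
marginal value is 1.96.}\label{tab:z}
\medskip
\begin{tabular}{rccc}
\toprule
Ratio $e^U$ of the endpoints & $d=1$ & $d=2$ & $d=3$\\
\midrule
10 & 2.27 & 2.75 & 3.10\\
100 & 2.38 & 2.86 & 3.21\\
1000 & 2.47 & 2.95 & 3.29\\
\bottomrule
\end{tabular}
\end{table}

Now keep $z=1.96$ and take $e^U=1000$. Using only $u=0$ and $u=U$ in the
lower bound, \eqref{eq:main} places the worst-case noncoverage between
9.6\% and 16.2\% for $d=1$, and between 26\% and 43\% for $d=2$. By
Lemma~\ref{lem:chi}, the ratio of the two full bounds in \eqref{eq:main}
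tends to $1+(\log4)/U\approx1.2$ as $z\to\infty$.

The effect does not require an unusual covariance. If $\Sigma=I$, then
\eqref{eq:M} is a fixed matrix divided by
$(1+\kappa_\lambda)(1+\kappa_\mu)-c$, and $w_\lambda$ has a fixed
direction. With $y=\sqrt c/(1+\kappa_\lambda)$, equation \eqref{eq:kappa}
becomes $\lambda+(1\pm\sqrt c)^2=\sqrt c\,(1\pm y)^2/y$. The limiting
$t$-statistics at $\lambda$ and $\mu$ therefore have correlation
\[
\operatorname{sech}\Big(\frac{u_\lambda-u_\mu}4\Big),\qquad
u_\lambda=4\operatorname{artanh}y
=\log\frac{\lambda+(1+\sqrt c)^2}{\lambda+(1-\sqrt c)^2}.
\]
Sampling noise in $S$ alone thus moves the path at speed $1/4$ in
$u_\lambda$, which is 87\% of $1/\sqrt{12}$. For $c=1$ and the recommended
range, the two endpoints have correlation $0.46$ and $L=1.41$. The
endpoints and Lemma~\ref{lem:cross} then show that some nominal 95\%
interval misses $\beta_1$ with limiting probability between 9.1\% and
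11.6\%.

\section{Discussion}\label{sec:disc}

A free choice of the shrinkage parameter can multiply the error rate of a
fingerprinting interval several times. It can be paid for by one critical
value, which involves neither the covariance matrix nor the number of
control runs. As in \citet{armstrong2018}, the corrected intervals also
give a diagnostic: if two of them are disjoint, the model is rejected at
asymptotic level $\alpha$.

The results have three limitations. First, the limit in $N$ is taken
before the supremum over models. The least favorable models for $d\ge2$
have very weak secondary fingerprints, for which the normal approximation
may need a large $N$. Second, the critical values are conservative in a
particular model, where simulation from an estimated covariance, as in
\citet{li2020}, may give smaller ones. Third, for finite $U$ we bound
$\alpha^*(z,U)$ from both sides but do not find it exactly, and we do not
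claim that the additive constant $\log4$ is optimal.

Theorem~\ref{thm:length} is not specific to climate data. It applies to
any Gaussian process whose correlations come from a kernel
$\int\{(s+\lambda)(s+\mu)\}^{-1}\nu(ds)$ with $\nu$ compactly supported.
Examples are the null limit of the regularized Hotelling statistic and the
stochastic error of a linear functional of a ridge estimator.

\section*{Supplementary Materials}
\appendix
\section{Proofs of the Main Text}

\subsection{Technical Lemmas}

We use three published results. Matrix norms are operator norms unless
stated otherwise.

\begin{lemma}[\citealp{rubio2011}, Theorem 1]\label{lem:rm}
Let Assumptions~\ref{as:1}--\ref{as:2} hold, let $\lambda>0$, and let
$\Gamma_N$ be deterministic matrices of bounded nuclear norm. Then
$\tr[\Gamma_N\{R_\lambda-\vartheta_\lambda(\Sigma+\kappa_\lambda I)^{-1}\}]
\to0$ almost surely.
\end{lemma}

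The original statement uses the solution of \eqref{eq:kappa} for $N/m$ and
the spectral distribution of $\Sigma$, which converges to
$\kappa_\lambda$. In particular, almost surely,
\begin{equation}\label{eq:first}
\frac{X^\top R_\lambda X}N\to\Delta(\lambda),\qquad
\frac{\tr(\Sigma R_\lambda)}N\to\Omega(\lambda),\qquad
1-\frac{\tr(SR_\lambda)}m\to\frac1{\vartheta_\lambda},\qquad
\Theta(\lambda)\to\Omega(\lambda).
\end{equation}

\begin{lemma}[\citealp{royen2014}]\label{lem:gci}
If $\gamma$ is a centered Gaussian measure on $\mR^n$ and $K_1,K_2$ are
closed symmetric convex sets, then
$\gamma(K_1\cap K_2)\ge\gamma(K_1)\gamma(K_2)$.
\end{lemma}

\begin{lemma}[\citealp{lindgren1980,piterbarg1994,tan2013}]\label{lem:chi}
Let $\zeta$ have $d$ independent components, each a centered stationary
Gaussian process with continuous paths and covariance $\rho$. Suppose that
$\rho(u)=1-\theta^2u^2/2+o(u^2)$ at zero with $\theta>0$, that
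$|\rho(u)|<1$ for $u\ne0$, and that $\rho(u)\log u\to0$ as $u\to\infty$.
Put $x(z,U)=U\theta f_d(z)/\sqrt{2\pi}$.
\begin{itemize}
\item[(i)] For fixed $U$ and $z\to\infty$,
$\mP(\max_{[0,U]}\|\zeta\|>z)\sim x(z,U)$.
\item[(ii)] If $U,z\to\infty$ with $x(z,U)\to x\in(0,\infty)$, then
$\mP(\max_{[0,U]}\|\zeta\|\le z)\to e^{-x}$.
\end{itemize}
\end{lemma}

The covariance $\varrho(u)=1-u^2/24+O(u^4)$ satisfies these conditions
with $\theta=1/\sqrt{12}$.

\subsection{Preliminary Results}

The next lemma is a two-parameter form of the identity behind
Proposition~3 of \citet{lili2025}, their estimator of
$N^{-1}X^\top R_\lambda\Sigma R_\lambda X$. Its proof is the usual
leave-one-out argument.

\begin{lemma}\label{lem:two}
In the setting of Lemma~\ref{lem:rm}, for all $\lambda,\mu>0$,
\[
\tr\{\Gamma_N(R_\lambda\Sigma R_\mu
-\vartheta_\lambda\vartheta_\mu R_\lambda SR_\mu)\}\xrightarrow{P}0 .
\]
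\end{lemma}

\begin{proof}
By the singular value decomposition of $\Gamma_N$, it suffices to prove
convergence in $L^1$ for $\Gamma_N=yx^\top$, uniformly over deterministic
unit vectors $x,y$. Let $Z=(Z_1,\dots,Z_m)$. Since
$\|R_\lambda Z\|\le\frac12\sqrt{m/\lambda}$, the map $Z\mapsto R_\lambda$
is Lipschitz with constant $\lambda^{-3/2}m^{-1/2}$. Also
$R_\lambda SR_\mu=R_\mu-\lambda R_\lambda R_\mu$. The Gaussian Poincar\'e
inequality therefore shows that $x^\top R_\lambda\Sigma R_\mu y$ and
$x^\top R_\lambda SR_\mu y$ have variance $O(1/m)$. It remains to compare
their means.

Let $\bar R_\lambda=(S-Z_1Z_1^\top/m+\lambda I)^{-1}$ and
$q_\lambda=1+Z_1^\top\bar R_\lambda Z_1/m\ge1$. Then
\[
R_\lambda Z_1=\frac{\bar R_\lambda Z_1}{q_\lambda},\qquad
\bar R_\lambda-R_\lambda
=\frac{\bar R_\lambda Z_1Z_1^\top\bar R_\lambda}{mq_\lambda}.
\]
The second identity gives $\mE\|(\bar R_\lambda-R_\lambda)x\|^2=O(1/m)$
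and $|\tr\{\Sigma(\bar R_\lambda-R_\lambda)\}|\le\|\Sigma\|/\lambda$.
Because $Z_1$ is independent of $\bar R_\lambda$, \eqref{eq:first} yields
$q_\lambda\to1+c\Omega(\lambda)=\vartheta_\lambda$ in probability. By
exchangeability and the first identity,
\[
\mE\,x^\top R_\lambda SR_\mu y
=\mE\frac{(x^\top\bar R_\lambda Z_1)(Z_1^\top\bar R_\mu y)}{q_\lambda q_\mu}
=\frac{\mE\,x^\top\bar R_\lambda\Sigma\bar R_\mu y}
{\vartheta_\lambda\vartheta_\mu}+o(1).
\]
The last step uses Cauchy--Schwarz: the numerator is bounded in $L^2$, and
$1/(q_\lambda q_\mu)$ converges boundedly. Removing the bars changes the
right side by $O(m^{-1/2})$.
\end{proof}

We use the standard orthogonalization for measurement error models
\citep{fuller1987}. Put
\[
r=Y-\tilde X\beta,\qquad \check X=\tilde X+\sigma^{-2}r\beta^\top D .
\]
A covariance calculation shows that $r$, $\check X$ and $S$ are
independent, that $r\sim\calN(0,\sigma^2\Sigma)$, and that $\check X$ has
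mean $X$ and $\operatorname{Cov}(\check X_i,\check X_j)=C_{ij}\Sigma$. If
$W$ depends only on $S$ and has bounded norm, conditional means and
variances give
\begin{equation}\label{eq:quad}
N^{-1}\check X^\top W\check X
=N^{-1}X^\top WX+N^{-1}\tr(W\Sigma)\,C+O_P(N^{-1/2}).
\end{equation}
The same holds for $(\tilde X,Y)$, with $(X,X\beta)$ in place of $X$ and
$\operatorname{diag}(D,1)$ in place of $C$.

\subsection{Proof of Proposition~\ref{prop:process}}

\emph{Part (a).} Let $(s_k,\phi_k)$ be the eigenpairs of $S$, and set
\[
\nu_N=\frac1N\sum_k\big\{X^\top\phi_k\phi_k^\top X
+(\phi_k^\top\Sigma\phi_k)C\big\}\,\delta_{s_k}.
\]
These measures have bounded mass. Almost surely they are eventually
supported in a fixed compact interval, and by \eqref{eq:first},
$\int(s+\lambda)^{-1}\nu_N(ds)$ converges to
$\Phi(\lambda)=\Delta(\lambda)+\Omega(\lambda)C$ for all rational
$\lambda>0$. Hence $\nu_N$ converges weakly to a nonrandom $\nu$ that
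satisfies the first identity in \eqref{eq:nu}. For $\lambda\ne\mu$,
\[
\int\frac{s\,\nu(ds)}{(s+\lambda)(s+\mu)}
=\frac{\mu\Phi(\mu)-\lambda\Phi(\lambda)}{\mu-\lambda}
=\frac{\kappa_\mu-\kappa_\lambda}{\mu-\lambda}
\int\frac{t\,dG+Ct^2\,dH}{(t+\kappa_\lambda)(t+\kappa_\mu)} .
\]
Equation \eqref{eq:kappa} gives
$\mu-\lambda=(\kappa_\mu-\kappa_\lambda)\{1-cJ(\lambda,\mu)\}$. This proves
the second identity. By continuity it extends to $\lambda=\mu$, where
$M(\lambda,\lambda)=(\lambda\Phi)'$.

\medskip\noindent
\emph{Part (b).} All remainders below are uniform over the compact
interval of $\lambda$. The matrix
$N^{-1}(\tilde X,Y)^\top R_\lambda(\tilde X,Y)$ has derivative $O_P(1)$ in
$\lambda$, so its convergence under \eqref{eq:first} and \eqref{eq:quad}
is uniform. The criterion $Q(b)$ in \eqref{eq:tls} therefore satisfies
\[
(1+b^\top Db)\{Q(b)-\Omega\}
=(b-\beta)^\top\Delta(b-\beta)+o_P(1)(1+\|b\|^2),
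\]
uniformly in $b$. It follows that $\{b:Q(b)\le Q(\beta)\}$ lies in a ball
of radius $o_P(1)$ about $\beta$. With probability tending to one a
minimizer exists, and $\hat\beta=\beta+o_P(1)$ and
$Q(\hat\beta)=\Omega+o_P(1)$.

The first-order condition is
$N^{-1}\tilde X^\top R_\lambda(Y-\tilde X\hat\beta)+Q(\hat\beta)D\hat\beta=0$.
It rearranges to
\[
\{N^{-1}\tilde X^\top R_\lambda\tilde X-Q(\hat\beta)D\}(\hat\beta-\beta)
=N^{-1}\check X^\top R_\lambda r+\{Q(\hat\beta)-Q(\beta)\}D\beta .
\]
The gradient of $Q$ vanishes at $\hat\beta$ and its Hessian is $O_P(1)$
nearby, so the last term is $O_P(\|\hat\beta-\beta\|^2)$. Hence
\begin{equation}\label{eq:expansion}
\{\Delta(\lambda)+o_P(1)\}\sqrt N\{\hat\beta(\lambda)-\beta\}
=N^{-1/2}\check X^\top R_\lambda r .
\end{equation}
Given $(\check X,S)$, the right side is a centered Gaussian process with
covariance $\sigma^2N^{-1}\check X^\top R_\lambda\Sigma R_\mu\check X$. By
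\eqref{eq:quad}, Lemma~\ref{lem:two} and part (a), this covariance equals
\[
\sigma^2\vartheta_\lambda\vartheta_\mu
\int\frac{s\,\nu_N(ds)}{(s+\lambda)(s+\mu)}+o_P(1)
\xrightarrow{P}\sigma^2\vartheta_\lambda\vartheta_\mu M(\lambda,\mu).
\]
Increments have second moment $O(|\lambda-\mu|^2)$, which gives tightness.
This proves the first limit.

The functions $\hat\Delta$ and $\Theta$ converge pointwise in probability
to $\Delta$ and $\Omega$, and their first two derivatives are uniformly
$O_P(1)$. They therefore converge uniformly together with their first
derivatives. Since $(\lambda\Phi)'=M(\lambda,\lambda)$, the second limit
follows.

\medskip\noindent
\emph{Part (c).} We have $\bar\tau\to\tau$ in probability, and the limit
process is continuous. Thus (b) gives $\calT_N\to\calT$ in distribution.
The variable $\calT$ is a continuous seminorm of a centered Gaussian
element of a separable Banach space. Its distribution function is
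therefore positive and log-concave on $(0,\infty)$, and hence continuous
there. The same argument applies to the joint statistic, whose limit is
$\max_\Lambda\{\xi^\top M^{-1}(\lambda,\lambda)\xi\}^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:length}}

Length does not depend on the parametrization, so we use
$u=-\log\psi(\lambda)$, which increases with $\lambda$. Dots denote
derivatives in $u$. Put
\[
K=(A-s_-I)+e^u(s_+I-A)=(1-e^u)(A+\lambda I),\qquad B=\dot KK^{-1}.
\]
These operators are functions of $A$. Since $0\preceq\dot K\preceq K$ and
$\ddot K=\dot K$,
\[
0\preceq B\preceq I,\qquad \dot B=B-B^2 .
\]

\emph{A moving frame.} Let $V:\mR^d\to\calH$ have range $\calV$, and put
$F=K^{-1}V$. Then $\dot F=-BF$ and $P=F(F^*F)^{-1}F^*$. Let the
$d\times d$ matrix $O$ solve the linear equation
$\dot O=(F^*F)^{-1}F^*BF\,O$, started so that $E=FO$ has orthonormal
columns at the left endpoint. Then
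\[
\dot E=-(I-P)BE,\qquad E^*\dot E=0 .
\]
Hence $E^*E=I_d$ and $P=EE^*$ for all $u$. Define
\[
b=E^*BE,\qquad v=\dot E^*\dot E=E^*B^2E-b^2 .
\]
Then $\tr(\dot P^2)=2\tr v$, so $L=\int\bar v^{1/2}du$ with
$\bar v=\tr v/d$.

\emph{A Riccati equation.} Since $\dot E^*BE=-v$,
\[
\dot b=E^*(B-B^2)E-2v=b-b^2-3v .
\]
Let $y=\tr b/d\in[0,1]$. Because $\tr(b^2)/d\ge y^2$,
\begin{equation}\label{eq:riccati}
3\bar v\le y(1-y)-\dot y .
\end{equation}

\emph{Integration.} Put $x=|2y-1|$, so that $y(1-y)=(1-x^2)/4$. The
arithmetic--geometric mean inequality and \eqref{eq:riccati} give
\[
\sqrt{12\bar v}\le\frac{1+x}2+\frac{6\bar v}{1+x}
\le\frac{1+x}2+\frac{1-x}2-\frac{2\dot y}{1+x}
=1-\frac{2\dot y}{1+|2y-1|}.
\]
The last term is an exact derivative, and $y$ stays in $[0,1]$. Therefore
\[
\sqrt{12}\,L\le\log\frac{\psi(\lambda_0)}{\psi(\lambda_1)}
+\int_0^1\frac{2\,dy}{1+|2y-1|}
=\log\frac{\psi(\lambda_0)}{\psi(\lambda_1)}+\log4 .
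\]
The second bound follows from
$\psi(\lambda_0)/\psi(\lambda_1)\le(s_-+\lambda_1)/(s_-+\lambda_0)
\le\lambda_1/\lambda_0$.

\emph{Sharpness.} In the stated example, $K$ and $B$ are multiplication by
functions $K(s)$ and $B(s)$. The number $\bar v$ is the variance of $B(s)$
under the density proportional to $K(s)^{-2}$ on $[s_-,s_+]$. The function
$B(s)$ decreases from $1$ to $0$, with
$|dB/ds|=e^u(s_+-s_-)K(s)^{-2}$. It is therefore uniformly distributed on
$[0,1]$, and $\bar v=1/12$ for every $u$. Finally,
$\psi(\lambda_0)/\psi(\lambda_1)\to\lambda_1/\lambda_0$ when $s_-=0$ and
$s_+\to\infty$, and $\lambda_1/\lambda_0$ can be arbitrarily large. \qed

\subsection{Proof of Theorem~\ref{thm:main} and
Proposition~\ref{prop:complements}}

We first turn length into probability. For $k=1$, the next lemma is a form
of the upcrossing bound of \citet{davies1987}.

\begin{lemma}\label{lem:cross}
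In the setting of Theorem~\ref{thm:length}, let $g$ be a centered Gaussian
process on $\calH$ with $\mE g(x)g(y)=\langle x,y\rangle$. Let
$\chi(\lambda)$ be the maximum of $g$ on the unit sphere of
$(A+\lambda I)^{-1}\calV$. For every $z>0$ and integer $k\ge1$,
\[
\mP\Big(\max_{[\lambda_0,\lambda_1]}\chi\le z\Big)
\ge\Big\{1-\bar F_d(z)-\frac{Lf_d(z)}{k\sqrt{2\pi}}\Big\}_+^k .
\]
\end{lemma}

\begin{proof}
Use the frame $E$ above, and put $\zeta=(g(Ee_j))_{j\le d}$. This process
has continuously differentiable paths, and $\chi=\|\zeta\|$. At each $u$,
$\zeta\sim\calN(0,I_d)$ and $\dot\zeta\sim\calN(0,v)$ are independent,
because $E^*\dot E=0$. Hence $\|\zeta\|$, $\omega=\zeta/\|\zeta\|$ and
$\dot\zeta$ are independent, and
\[
\mE(\omega^\top\dot\zeta)_+
=\frac{\mE(\omega^\top v\omega)^{1/2}}{\sqrt{2\pi}}
\le\Big(\frac{\bar v}{2\pi}\Big)^{1/2}.
\]
If $\chi$ starts at or below $z$ and later exceeds $z+h$, then
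$\int\mathbf 1\{z<\chi<z+h\}(\omega^\top\dot\zeta)_+\,du\ge h$. By Markov's
inequality this event has probability at most
$h^{-1}\{\bar F_d(z)-\bar F_d(z+h)\}L/\sqrt{2\pi}$. Letting $h\downarrow0$
proves the case $k=1$.

For general $k$, cut the path into $k$ pieces of length $L/k$. On each
piece, $\{\max\chi\le z\}$ is a symmetric convex event. Apply
Lemma~\ref{lem:gci} on finite grids, pass to the limit, and use the case
$k=1$ on each piece.
\end{proof}

\noindent\emph{Step 1: the upper bound.}
Fix a model, and let $[s_-,s_+]\subset[0,\infty)$ contain the support of
$\nu$. Let $\calH$ be the Hilbert space of $\mR^p$-valued functions with
inner product $\int f_1(s)^\top\nu(ds)f_2(s)$. Let $A$ be multiplication by
$s$, and let $V:\mR^p\to\calH$ embed the constants. By \eqref{eq:nu},
\[
V^*(A+\lambda I)^{-1}V=\Delta(\lambda)+\Omega(\lambda)C,\qquad
V^*(A+\lambda I)^{-1}A(A+\mu I)^{-1}V=M(\lambda,\mu).
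\]
Put $y_\lambda=(A+\lambda I)^{-1}Vw_\lambda$. If $i\ge2$ and $n_i=\infty$,
the $i$th row of $C$ vanishes, so
\[
\langle Ve_i,y_\lambda\rangle=e_i^\top\Delta(\lambda)w_\lambda
=e_i^\top e_1=0 .
\]
Let $\calH_0$ be the orthogonal complement of these $p-d$ vectors $Ve_i$,
let $\Pi$ be the projection onto it, and let $A_0=\Pi A|_{\calH_0}$. The
spectrum of $A_0$ lies in $[s_-,s_+]$. Since $y_\lambda\in\calH_0$, we have
$(A_0+\lambda I)y_\lambda=\Pi Vw_\lambda$. Consequently
\[
x_\lambda=A_0^{1/2}y_\lambda\in(A_0+\lambda I)^{-1}\calV,\qquad
\calV=\operatorname{range}(A_0^{1/2}\Pi V).
\]
The space $\calV$ has dimension at most $d$. If the dimension is smaller,
enlarge $\calH_0$ and $\calV$ by coordinates on which $A_0=s_-I$. Moreover,
\[
\langle x_\lambda,x_\mu\rangle=\langle y_\lambda,Ay_\mu\rangle
=w_\lambda^\top M(\lambda,\mu)w_\mu .
\]
Thus $\calT$ has the law of
$\max_\Lambda|g(x_\lambda)|/\|x_\lambda\|$, which is at most
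$\max_\Lambda\chi$. Theorem~\ref{thm:length} and Lemma~\ref{lem:cross} give,
for every $k$,
\begin{equation}\label{eq:k}
1-\alpha^*(z,U)\ge
\Big\{1-\bar F_d(z)-\frac{U+\log4}{k\sqrt{24\pi}}f_d(z)\Big\}_+^k .
\end{equation}
The case $k=1$ is the upper bound in \eqref{eq:main}. Under the hypothesis
of Proposition~\ref{prop:complements}(a), the limit $\nu$ of $\nu_N$ is
supported in the given interval. The first inequality of
Theorem~\ref{thm:length} then proves that statement.

\medskip\noindent\emph{Step 2: a least favorable spectrum.}
Any pair $(H,G)$ arises from a model if $H$ is compactly supported in
$(0,\infty)$, $dG/dH$ is continuous on that support, and $G$ has
nonsingular total mass. Indeed, take $\Sigma$ diagonal, with
$\lfloor N/p\rfloor$ equally spaced quantiles $t$ of $H$, each repeated
$p$ times. Let the corresponding $p\times p$ block of $X$ be
$\{p\,(dG/dH)(t)\}^{1/2}$. Give any remaining coordinates unit variance
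and zero signal.

For large $\ell$, let $H_\ell$ have density $\ell^{-4}t^{-2}$ on
$[1/\ell,\ell]$, together with atoms at $\ell^{-3}$ and $\ell^5$. Choose
their weights so that $H_\ell$ has mass one and mean one. Both weights are
positive, and the second is at most $\ell^{-5}$. Then $\Lambda=[a,ae^U]$.
Since $\kappa_\lambda\ge\lambda$, we have
$\int t(t+\kappa_\lambda)^{-1}dH_\ell=O(\ell^{-3})$, so
$\kappa_\lambda\to\lambda$ uniformly on $\Lambda$. The two atoms contribute
$O(\ell^{-6})$ and $O(\ell^{-5})$ to $J$. Hence, uniformly on $\Lambda^2$,
\begin{equation}\label{eq:J}
\ell^4\frac{J(\lambda,\mu)}{1-cJ(\lambda,\mu)}\longrightarrow
\int_0^\infty\frac{dt}{(t+\lambda)(t+\mu)}
=\frac{\varrho\{\log(\mu/\lambda)\}}{\sqrt{\lambda\mu}} .
\end{equation}

\medskip\noindent\emph{Step 3: least favorable fingerprints.}
Order the forcings so that $2,\dots,d$ are noisy. The corresponding block
$C_*$ of $C$ is positive definite, because $C\succeq D/\sigma^2$. When
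$d=1$, the objects indexed by $2,\dots,d$ below are absent.

Fix distinct $u_1,\dots,u_k\in[0,U]$, and unit vectors
$\omega_1,\dots,\omega_k\in\mR^d$ with positive first coordinates. Put
$\lambda_j=ae^{u_j}$. For a continuous $h:(0,\infty)\to\mR^{d-1}$, write
\[
\bar h_\lambda=\int\frac{h(t)\,t\,dH_\ell}{t+\kappa_\lambda}
\Big/\int\frac{t\,dH_\ell}{t+\kappa_\lambda}.
\]
The functions $(t+\kappa_{\lambda_j})^{-1}$ are linearly independent in
$L^2(t\,dH_\ell)$. Taking the components of $h$ in their span, we can
therefore prescribe $\bar h_{\lambda_1},\dots,\bar h_{\lambda_k}$ freely.
Choose $h$ so that $(1,C_*^{1/2}\bar h_{\lambda_j})$ is a positive multiple
of $\omega_j$ for each $j$. Now set
\[
dG(t)=\begin{pmatrix}
\varepsilon^{-2}&-h(t)^\top&0\\
-h(t)&\varepsilon I_{d-1}&0\\
0&0&I_{p-d}\end{pmatrix}t\,dH_\ell(t).
\]
The matrix is positive definite once $\varepsilon\|h\|^2<1$ on the support
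of $H_\ell$. The matrix $\Delta(\lambda)$ is a positive multiple of the
same matrix with $\bar h_\lambda$ in place of $h(t)$. Hence $w_\lambda$ is
a positive multiple of $\tilde w_\lambda=(\varepsilon,\bar h_\lambda,0)$.
Direct multiplication gives
\begin{align*}
\tilde w_\lambda^\top dG\,\tilde w_\mu
&=\{1-\varepsilon h^\top(\bar h_\lambda+\bar h_\mu)
+\varepsilon\bar h_\lambda^\top\bar h_\mu\}\,t\,dH_\ell,\\
\tilde w_\lambda^\top C\tilde w_\mu
&=\bar h_\lambda^\top C_*\bar h_\mu+O(\varepsilon).
\end{align*}
By \eqref{eq:M}, as $\varepsilon\to0$ with $\ell$ and $h$ fixed,
\[
\tilde w_\lambda^\top M(\lambda,\mu)\tilde w_\mu\longrightarrow
\frac{J(\lambda,\mu)}{1-cJ(\lambda,\mu)}\,
(1+\bar h_\lambda^\top C_*\bar h_\mu).
\]
Let first $\varepsilon\to0$ and then $\ell\to\infty$. By \eqref{eq:J}, the
correlation matrix of $(w_{\lambda_j}^\top\xi(\lambda_j))_{j\le k}$ tends
to $\{\varrho(u_i-u_j)\,\omega_i^\top\omega_j\}_{i,j}$. This is the
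covariance matrix of $(\omega_j^\top\zeta^*(u_j))_{j\le k}$. Therefore
\[
\alpha^*(z,U)\ge\mP\Big(\max_{j\le k}|\omega_j^\top\zeta^*(u_j)|>z\Big).
\]
Take a sequence $(u_j,\omega_j)$, with distinct $u_j$, that is dense in the
product of $[0,U]$ and the hemisphere. As $k\to\infty$, the maximum
increases to $\max_{[0,U]}\|\zeta^*\|$. This completes the proof of part
(a).

For Proposition~\ref{prop:complements}(b), use $H_\ell$ with
$dG=\ell^{-5}t^{-1/2}\mathbf 1_{[1/\ell,\ell]}(t)\,dt$. Here $C>0$, and $G$
contributes $O(\ell^{-5})$ to \eqref{eq:M}. By \eqref{eq:J}, the
correlations of $\xi$ again tend to $\varrho$, and the lower bound follows
as above. Uniformly on $\Lambda$ we have
$\ell^4M(\lambda,\lambda)\to C/\lambda$ and
$\ell^5\Delta(\lambda)\to\pi/\sqrt\lambda$. Thus
$\ell^{-6}\Xi(\lambda)\to\sigma^2C/\pi^2$, which does not depend on
$\lambda$.

\medskip\noindent\emph{Step 4: wide ranges.}
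Let $U,z\to\infty$ as in part (b). The lower bound in \eqref{eq:main} and
Lemma~\ref{lem:chi}(ii) give $\liminf\alpha^*\ge1-e^{-x}$. For each fixed
$k>x$, \eqref{eq:k} gives $\limsup\alpha^*\le1-(1-x/k)^k$. Letting
$k\to\infty$ proves that $\alpha^*\to1-e^{-x}$.

Next, note that
\[
\frac{Uf_d(z)}{\sqrt{24\pi}}
=\frac{U\,(z^2/2)^{(d-1)/2}e^{-z^2/2}}{\sqrt{12\pi}\,\Gamma(d/2)} .
\]
This tends to $x$ along
$z(x)^2=2\log U+(d-1)\log\log U-\log\{12\pi\Gamma(d/2)^2\}-2\log x$. If
$x_1<-\log(1-\alpha)<x_2$, monotonicity of $\alpha^*$ in $z$ gives
$z(x_2)\le z_\alpha^*(U)\le z(x_1)$ for all large $U$. This proves
\eqref{eq:z}.

\medskip\noindent\emph{Step 5: the joint region.}
In the notation of Step 1, the process
$\{\xi^\top M^{-1}(\lambda,\lambda)\xi\}^{1/2}$ has the law of $\chi$ for
the operator $A$ and the $p$-dimensional space
$\operatorname{range}(A^{1/2}V)$. So \eqref{eq:k} holds with $d=p$. For the
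lower bound, take $H_\ell$ and $dG=I_p\,t\,dH_\ell$. Then
$M=(I_p+C)J/(1-cJ)$. By \eqref{eq:J}, the finite-dimensional distributions
of $M^{-1/2}(\lambda,\lambda)\xi(\lambda)$ converge to those of $\zeta^*$
with $p$ components. Refining the grid gives the lower bound, and Step 4
applies unchanged. \qed

\subsection{Proof of Proposition~\ref{prop:nonlinear}}

\emph{A family of monotone weights.}
Let $k=\lfloor\log_2\Psi\rfloor$. Partition $[0,1]$ into
$I_j=(4^{-j-1},4^{-j}]$ for $0\le j<k$ and $I_k=[0,4^{-k}]$. For
$\iota=(\iota_0,\dots,\iota_{k-1})\in\{1,2\}^k$, let $h_\iota$ equal
$2^j\iota_j$ on $I_j$ for $j<k$, and $2^k$ on $I_k$. Each $h_\iota$ is
nonincreasing, with values in $[1,2^k]$.

Let $g$ be Gaussian white noise on $L^2[0,1]$. The variables
$g_j=g(\mathbf 1_{I_j})/|I_j|^{1/2}$ are independent standard normals.
Choose $\iota_j=2$ if $g_j>0$, and $\iota_j=1$ otherwise. Then
$\mE\,\iota_jg_j=(2\pi)^{-1/2}$ and $\mE\,\iota_j^2=5/2$. By the law of
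large numbers,
\[
\frac{g(h_\iota)}{\|h_\iota\|}
=\frac{\sqrt{3/4}\sum_{j<k}\iota_jg_j+g_k}
{\{(3/4)\sum_{j<k}\iota_j^2+1\}^{1/2}}
=\{1+o_P(1)\}\Big(\frac k{5\pi}\Big)^{1/2}.
\]
Since $(5\pi\log2)^{-1/2}>0.3$, for all large $\Psi$ we have
\begin{equation}\label{eq:menu}
\mP\Big(\max_\iota g(h_\iota)/\|h_\iota\|>0.3\sqrt{\log\Psi}\Big)
>1-\varepsilon/2 .
\end{equation}
The probability that a Gaussian vector lies in an open set is lower
semicontinuous in its covariance matrix. It therefore suffices to find
statistics $t_f$ that are asymptotically conditionally Gaussian, with
correlations arbitrarily close to those in \eqref{eq:menu}.

\emph{The polynomials.}
Let $F$ be the Mar\v cenko--Pastur distribution function with ratio
$\min(c,1)/2$. It is continuous. Put $s_+=(1+\sqrt c)^2+1$. The step
function $2^k/(h_\iota\circ F)$ is nondecreasing on $[0,s_+]$, with values
in $[1,\Psi]$. Its Bernstein polynomials share these two properties and
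converge to it $F$-almost everywhere. Let $f_\iota$ be one of high degree.
Then the correlations of the functions $1/f_\iota$ in $L^2(F)$, meaning
their normalized inner products, are as close as we wish to those of the
$h_\iota$ in $L^2[0,1]$.

\emph{The model.}
Let $N_1=\lfloor\min(N,m)/2\rfloor$ and
$\Sigma=\operatorname{diag}(I_{N_1},\delta I_{N-N_1})$ with $0<\delta<1$.
Let $X$ be supported on the first block, with $\|X\|^2=N$. The derivation
of \eqref{eq:expansion} applies to $W=f_\iota(S)^{-1}$, with
$N^{-1}X^\top WX$ and $N^{-1}\tr(W\Sigma)$ in place of $\Delta$ and
$\Omega$. Together with \eqref{eq:quad}, it gives
\[
t_{f_\iota}=\frac{\check X^\top Wr}{\sigma\|\Sigma^{1/2}W\check X\|}+o_P(1).
\]
Given $(\check X,S)$, the leading terms are jointly Gaussian with unit
variances. Their correlations are the normalized inner products of the
vectors $\Sigma^{1/2}W\check X$.

Let $S^\circ$ and $\check X^\circ$ be the first blocks of $S$ and
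$\check X$. With probability tending to one, $\|S\|\le s_+$, and both
$\|S-\operatorname{diag}(S^\circ,0)\|$ and
$N^{-1/2}\|\check X-(\check X^\circ,0)\|$ are $O(\sqrt\delta)$, with
constants independent of $N$ and $\delta$. Each $1/f_\iota$ is a uniform
limit of polynomials on $[0,s_+]$. Hence, with probability tending to one,
\[
N^{-1/2}\big\|\Sigma^{1/2}W\check X
-(f_\iota(S^\circ)^{-1}\check X^\circ,0)\big\|
\]
is bounded by a number that tends to zero with $\delta$. Finally,
$S^\circ$ is a white Wishart matrix independent of $\check X^\circ$, and
$\|\check X^\circ\|^2/N$ has a positive limit. Rotation invariance and the
Mar\v cenko--Pastur theorem give
\[
\frac{\check X^{\circ\top}f_\iota(S^\circ)^{-1}f_{\iota'}(S^\circ)^{-1}
\check X^\circ}{\|\check X^\circ\|^2}
\xrightarrow{P}\int\frac{dF}{f_\iota f_{\iota'}} .
\]
Taking the degrees large and then $\delta$ small completes the proof. \qed

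\end{document}
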